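\documentclass[oneside]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\HH}{\mathbb H}
\newcommand{\B}{\mathcal B}
\newcommand{\En}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Ric}{Ric}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\vcdim}{VC-dim}

\begin{document}

\title[VC-Dimension of Metric Balls and Hilbert Space Embeddings]{VC-Dimension of Metric Balls and Hilbert Space Embeddings with Applications to Expanders and Hyperbolic Manifolds}
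\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{VC-dimension, distance ball, property A, Hilbert space compression, concentration of measure, expander, hyperbolic manifold}

\begin{abstract}
We show that the VC-dimension of metric ball classifiers controls the large-scale geometry of the underlying space. Let $X$ be a connected graph of bounded degree or a complete Riemannian manifold with Ricci curvature bounded from below. If the balls of each fixed radius have VC-dimension at most $v$, then $X$ has Yu's property A and embeds into Hilbert space with compression exponent at least $2^{-v-2}$. Examples show that no exponent better than $O(\log v/v)$ is possible. We also prove that balls of a single radius shatter $\Omega(\log\log N)$ points in every bounded-degree expander on $N$ vertices, which is optimal up to a factor $\log\log\log N$. As applications, we obtain a separator theorem and show that the VC-dimension of balls in hyperbolic manifolds of a fixed dimension is unbounded and may be infinite.
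\end{abstract}

\maketitle

\section{Introduction}

One of the simplest ways to classify data is to ask whether a point lies within distance $r$ of a prototype. The number of examples needed to learn such a rule is governed by the Vapnik-Chervonenkis (VC) dimension of the family of metric balls \cite[Theorem 6.8]{SB14}. It is therefore natural to ask which geometries keep this dimension finite.

Most known results start from a geometry and compute or bound its VC-dimension. Balls in $\R^m$ have VC-dimension $m+1$ \cite{Dud79}, and balls in graphs without a $K_h$-minor have VC-dimension at most $h-1$ \cite{CEV07, BT15}. Do, Bhusal, Miller, Merkurjev and Wojtowytsch \cite{DBMMW26} determine the VC-dimension in spheres and hyperbolic spaces, and they construct Riemannian metrics for which it is arbitrarily large. They show that small balls in a manifold of constant curvature behave as in the model space, and they leave open how large the VC-dimension of all balls in such a manifold can be.

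In this article, we study the converse problem: {\em What must a space look like if its metric balls can be learned?} Since VC-dimension is sensitive to small perturbations of the metric, one might expect that it carries little geometric information. We find that it excludes entire large-scale geometries. Our results are as follows, with precise statements in Sections \ref{section concentration}--\ref{section applications}.

\begin{enumerate}
\item Let $X$ be a connected graph of bounded degree or a complete manifold with a lower Ricci bound. If the balls of each fixed radius have VC-dimension at most $v$, then $X$ has property A. Moreover, for every $0<\alpha<2^{-v-2}$ there is a map $F:X\to\ell^2$ such that
\[
c\,d(x,y)^\alpha\leq \|F(x)-F(y)\|\leq d(x,y)\qquad\text{whenever }d(x,y)\geq 1/c.
\]

\item If, in addition, $X$ is compact and has large volume $|X|$, then its spectral gap is at most $C(\log|X|)^{-2/(v+1)}$. In particular, $v= \Omega(\log\log|X|)$ for expanders.

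\item Neither exponent can be improved beyond $O(\log v/v)$, and the bound for expanders is sharp up to a factor $\log\log\log|X|$. The first result fails without a bound on the degree.

\item In a connected bounded-degree graph with $v<\infty$, every subgraph on $N$ vertices has a balanced separator of size $O(N/(\log N)^{c(v)})$ with $c(v)>0$. This cannot be improved to $O(N^{1-c})$.

\item Among closed hyperbolic manifolds of a fixed dimension $m\geq2$, the VC-dimension tends to infinity with the injectivity radius. In each such dimension, there are complete hyperbolic manifolds in which it is infinite.
\end{enumerate}

The closest earlier results concern graphs. Graphs with an excluded minor are known to have property A, and even finite asymptotic dimension \cite{OR15}. This rests on the decomposition of Klein, Plotkin and Rao \cite{KPR93}, which uses the excluded minor itself. Consequences of a VC-bound for balls include a duality between packing and covering \cite{CEV07, BT15} and fast algorithms for the diameter \cite{DHV22}. In \cite[Theorem 5]{DHV22}, small separators enter as a separate hypothesis, and Pestov \cite{Pes12} combines VC-bounds with concentration of measure to study similarity search. To our knowledge, it was not previously known that a VC-bound for balls implies embeddability or rules out expansion.

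Section \ref{section concentration} shows that a concentrated measure which does not fit into a small ball produces a large shattered set. Section \ref{section geometry} contains the main theorem and the examples which limit it. Applications follow in Section \ref{section applications}, and the proofs are collected in the appendix.

\subsection{Concepts and Conventions}

We use the terminology of \cite{SB14} for statistical learning theory and of \cite{Led01} for concentration of measure. Graphs and manifolds are connected, and a graph is identified with its vertex set, equipped with the path metric. We write $\N=\{1,2,\dots\}$, and $\log$ is the natural logarithm.

In a metric space $(X,d)$, we denote the {\em closed} ball of radius $r$ around $x$ by $B_r(x)$ and set
\[
\B_r=\{B_r(x):x\in X\},\qquad \B=\bigcup_{r>0}\B_r,\qquad v(X)=\sup_{r\in\N}\vcdim(\B_r).
\]
Clearly $v(X)\leq\vcdim(\B)$. Our hypotheses and lower bounds concern the smaller quantity $v(X)$, while the upper bounds in our examples concern $\vcdim(\B)$. A finite set which is shattered by $\B_r$ is also shattered by open balls of a slightly larger radius, so nothing depends on the choice of closed balls.

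\section{VC-dimension and Concentration of Measure}\label{section concentration}

\subsection{Setting and Notation}

Apart from a VC-bound, we only need a covering condition at the unit scale.

\begin{definition}
Let $\Delta\geq3$ be an integer. A graph or a geodesic metric space is {\em $\Delta$-bounded} if every ball of radius $2$ can be covered by $\Delta$ balls of radius $1$.
\end{definition}

Graphs of maximum degree at most $\Delta$ are $\Delta$-bounded. By the Bishop-Gromov inequality, so are complete $m$-dimensional Riemannian manifolds with $\Ric\geq-(m-1)$, where $\Delta$ depends only on $m$. No bound on the injectivity radius is required, and exponential volume growth is allowed.

If $B_2(x)\subseteq\bigcup_i B_1(x_i)$, then following geodesics from $x$ shows that $B_{r+1}(x)\subseteq \bigcup_iB_r(x_i)$ for all $r\in\N$. Hence, in a $\Delta$-bounded space,
\begin{equation}\label{eq covering}
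\text{every ball of radius $r+t$ is covered by $\Delta^t$ balls of radius $r$}\qquad(r,t\in\N).
\end{equation}

Let $\mu$ be a Borel probability measure on $X$. Its {\em radius} $R(\mu)$ is the least $R\in\N$ such that some ball of radius $R$ has measure at least $1/2$. We call a non-decreasing function $\omega:[1,\infty)\to\N$ a {\em concentration profile} of $\mu$ if, for all Borel sets $A,A'$ and all $s\geq1$,
\[
\mu(A)\geq e^{-s}\ \text{ and }\ \mu(A')\geq e^{-s}\qquad\Longrightarrow\qquad d(A,A')<\omega(s).
\]

\subsection{Concentrated measures}

In an expander, all large sets are close to one another, although no small ball contains half of the vertices. The following lemma shows that a VC-bound is incompatible with this behavior.

\begin{lemma}\label{lemma radius}
Let $X$ be $\Delta$-bounded, let $n\in\N$ satisfy $v(X)<n$, and let $\mu$ be a probability measure on $X$ with concentration profile $\omega$. Define
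\[
s_1=3n,\qquad s_{j+1}=s_j+4\log(\Delta)\,\omega(s_j).
\]
Then $R(\mu)\leq s_{n+1}$.
\end{lemma}

The idea is to construct $n$ balls of equal radius, one at a time, such that all $2^n$ cells of their Venn diagram have positive measure. Their centers are then shattered. By concentration, a typical point is close to all cells constructed so far. By \eqref{eq covering}, a neighborhood of this point lies in one of a controlled number of balls of small measure, and one of these balls splits every cell. Each ball is found at a larger length scale than the previous one.

\subsection{Spectral gaps}

We write $|X|$ for the number of vertices of a finite graph or the volume of a closed manifold. The smallest positive eigenvalue of the combinatorial or Riemannian Laplacian is denoted by $\lambda_1$.

\begin{theorem}\label{theorem spectral}
Let $X$ be a finite graph of maximum degree at most $\Delta$ with $|X|\geq2$, or a closed $m$-dimensional Riemannian manifold with $\Ric\geq-(m-1)$. Set $\lambda=\min\{1,\lambda_1\}$. Then
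\[
\log|X|\leq\big(C/\sqrt\lambda\big)^{v(X)+1},
\]
where $C$ depends only on $\Delta$ or $m$ respectively.
\end{theorem}

Thus $\lambda\leq C^2(\log|X|)^{-2/(v(X)+1)}$ if $|X|>1$. In a family with $\lambda_1$ bounded from below, we have $v(X)\geq c\log\log|X|-1$.

\section{Geometry of Spaces with Finite VC-dimension}\label{section geometry}

\subsection{Partitions of unity and embeddings}

The following is our main result.

\begin{theorem}\label{theorem main}
For every $\Delta\geq3$ there is a constant $C>1$ with the following property. Let $X$ be $\Delta$-bounded with $v=v(X)<\infty$, and set $\eta=2^{-v-1}$. Then for every $r\geq C^{v+1}$ there is a countable, locally finite family of functions $\phi_a:X\to[0,1]$, each supported in a ball of radius $r$, such that
\[
\sum_a\phi_a(x)^2=1,\qquad \sum_a\big(\phi_a(x)-\phi_a(y)\big)^2\leq C^{v+1}\,r^{-\eta}\,d(x,y)^2\qquad\forall\ x,y\in X.
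\]
\end{theorem}

In the language of kernel methods, $\sum_a\phi_a(x)\phi_a(y)$ is a positive semi-definite kernel which vanishes if $d(x,y)>2r$ and is close to $1$ if $d(x,y)\ll r^{\eta/2}$.

Yu's {\em property A} \cite{Yu00} is a metric analogue of amenability. For spaces of bounded geometry, it is equivalent to the existence of partitions of unity with uniformly bounded supports and arbitrarily small $\ell^1$-variation at any fixed scale \cite[Proposition 2.10]{DG07}. Theorem \ref{theorem main} gives a quantitative form of it, of the kind studied in \cite{Tes08}. The {\em Hilbert space compression} of $X$ \cite{GK04} is the supremum of all $\alpha\in[0,1]$ for which some Lipschitz map $F:X\to\ell^2$ satisfies $\|F(x)-F(y)\|\geq c\,d(x,y)^\alpha$ at all large distances, for some $c>0$.

\begin{corollary}\label{corollary embedding}
A $\Delta$-bounded space $X$ with $v(X)<\infty$ has property A and Hilbert space compression at least $2^{-v(X)-2}$. The constants of the embedding depend only on $\Delta$, $v(X)$ and the exponent.
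\end{corollary}

These conclusions are invariant under quasi-isometries. If they fail for one space, then the VC-dimension is infinite for {\em every} quasi-isometric $\Delta$-bounded space.

The absence of expanders does not suffice to prove Theorem \ref{theorem main}, since there are spaces without property A which embed coarsely into Hilbert space \cite{AGS12}. Instead, we apply Lemma \ref{lemma radius} to a measure obtained from a variational problem. By convex duality, it is enough to show that quadratic forms of finite range have near-minimizers of bounded support. We minimize such a form together with a small concave penalty on entropy. A minimizer of large entropy $H$ satisfies a logarithmic Sobolev inequality, and hence Gaussian concentration with a variance parameter $D$ which is a small multiple of $H^{1+\eta}$. Lemma \ref{lemma radius} bounds its radius, and therefore its entropy, by a multiple of $D^{1-\eta}$. This is impossible for large $H$.

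Several ingredients have precedents. The duality step is a relative of the equivalence between property A and operator norm localization \cite{Sak14}. The use of a penalty to extract an expanding object goes back to Koml\'os and Szemer\'edi \cite{KS96} and is applied to graphs without property A in \cite{GVZ26}. Entropy and energy of vertex distributions also appear in the recent study of hyperfiniteness \cite{MH26}, and the variational approach to logarithmic Sobolev inequalities is due to Rothaus \cite{Rot81}.

\subsection{Examples and limitations}

The power laws above cannot be replaced by bounds of a stronger type.

\begin{theorem}\label{theorem examples}
There are absolute constants $c,C>0$ with the following property. For every integer $k\geq2$, there is a graph $Y_k$ of maximum degree at most $32$ with $\vcdim(\B)\leq Ck\log k$ which contains, for every integer $L\geq2$, a finite isometric subgraph $X_{k,L}$ such that
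\[
\log|X_{k,L}|\geq L^k,\qquad \lambda_1(X_{k,L})\geq c/L^2.
\]
The Hilbert space compression of $Y_k$ is at most $1/k$.
\end{theorem}

For $L=2$ and $k\to\infty$, these are expanders with $\vcdim(\B)=O(\log\log|X|\cdot\log\log\log|X|)$. For fixed $k$ and $L\to\infty$, they satisfy $\lambda_1\geq c(\log|X|)^{-2/k}$. Table \ref{table summary} compares the bounds with the examples. The construction is a discrete variant of Roe's warped cones \cite{Roe05}.

\begin{table}[ht]
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|l|}
\hline
{\bf Quantity} & {\bf Always} & {\bf In examples}\\ \hline
$v(X)$ for expanders & $\Omega(\log\log|X|)$ & $O(\log\log|X|\cdot\log\log\log|X|)$\\ \hline
$\lambda_1$ if $v(X)\leq v$ & $\lesssim(\log|X|)^{-2/(v+1)}$ & $\gtrsim(\log|X|)^{-O(\log v/v)}$\\ \hline
Compression if $v(X)\leq v$ & $\geq2^{-v-2}$ & $O(\log v/v)$\\ \hline
\end{tabular}
\vspace{2mm}
\caption{\label{table summary}Bounds and examples for graphs of bounded degree.}
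\end{table}

\begin{proposition}\label{proposition degree}
There is a locally finite graph of unbounded degree with $\vcdim(\B)<\infty$ which does not embed coarsely into Hilbert space.
\end{proposition}

The converse of Corollary \ref{corollary embedding} is false, since there are norms on $\R^3$ whose balls have infinite VC-dimension \cite[Section 3.3]{DBMMW26}. We do not know whether the compression is always at least a negative power of $v(X)+1$, or whether $\Delta$-bounded spaces with $v(X)<\infty$ have finite asymptotic dimension.

\section{Applications}\label{section applications}

\subsection{Hyperbolic manifolds}

In a complete $m$-dimensional manifold of constant curvature, balls of radius less than a third of the injectivity radius have VC-dimension $m+1$ \cite[Section 3.4]{DBMMW26}. For closed hyperbolic manifolds, a large injectivity radius {\em forces} a large VC-dimension at some other radius. This answers the question raised there in the case of negative curvature: there is no bound in terms of the dimension.

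\begin{theorem}\label{theorem hyperbolic}
Let $m\geq2$.
\begin{enumerate}
\item There is $c=c(m)>0$ with the following property. If $M$ is a complete hyperbolic $m$-manifold of finite volume and the points of injectivity radius greater than $2r$ carry at least half of its volume, then
\[
\big(v(M)+1\big)\,2^{v(M)+1}\geq c\log r.
\]
In particular, every closed hyperbolic $m$-manifold has finite covers with arbitrarily large $v$.
\item There is a complete hyperbolic $m$-manifold $M$ of positive injectivity radius with $v(M)=\infty$.
\end{enumerate}
\end{theorem}

Theorem \ref{theorem spectral} also applies to typical surfaces. A Weil-Petersson random hyperbolic surface of genus $g$ has a uniform spectral gap with probability tending to one \cite{Mir13}. Hence its balls of some fixed radius shatter $\Omega(\log\log g)$ points.

\subsection{Clustering and separators}

A VC-bound guarantees that every dataset can be divided into clusters of bounded radius in such a way that close points are rarely separated.

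\begin{corollary}\label{corollary clustering}
In the setting of Theorem \ref{theorem main}, the following hold.
\begin{enumerate}
\item Every finite set $S\subseteq X$ has a random partition into clusters, each contained in a ball of radius $r$, which separates $x,y\in S$ with probability at most $2C^{(v+1)/2}\,r^{-\eta/2}\,d(x,y)$.
\item If $X$ is a graph of maximum degree at most $\Delta$, then every subgraph on $N\geq2$ vertices can be split into components of at most $N/2$ vertices by deleting $O_{\Delta,v}\big(N/(\log N)^{\eta/2}\big)$ edges.
\end{enumerate}
\end{corollary}

In the graph $X_{k,L}$, with $N=|X_{k,L}|$, such a splitting requires at least $\lambda_1N/4\geq c'N/(\log N)^{2/k}$ edges. Thus a VC-bound does not imply separators of size $N^{1-c}$, even for bounded degree.

\subsection{Groups}

Suppose that the word metric of a finitely generated group satisfies $v<\infty$ for one finite generating set. By Corollary \ref{corollary embedding}, the group has property A and embeds coarsely into Hilbert space. It therefore satisfies the coarse Baum-Connes and Novikov conjectures \cite{Yu00, STY02}. Conversely, the groups containing expanders from \cite{Osa20} have $v=\infty$ for every finite generating set.

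\appendix

\section{VC-dimension: Concentrated Measures and Spectral Gaps}

\begin{proof}[Proof of Lemma \ref{lemma radius}]
Write $R=R(\mu)$, $t_j=\omega(s_j)$ and $\eps=e^{-3n}$. Since $s_{n+1}\geq3t_n$, it suffices to show that $R\leq3t_n$. Suppose otherwise, and set
\[
\rho=R-1-t_1\geq t_n+1.
\]
We show that $\B_\rho$ shatters $n$ points.

{\bf Step 1. Balls of radius $\rho$ are small.} For every $z\in X$, the set $X\setminus B_{R-1}(z)$ has measure greater than $1/2$, and its distance from $B_\rho(z)$ is at least $t_1=\omega(s_1)$. Hence $\mu(B_\rho(z))<e^{-s_1}=\eps$.

{\bf Step 2. Candidate balls.} Let $U$ be a ball of radius $R$ with $\mu(U)\geq1/2$. For $1\leq j\leq n$, we have $R-(\rho-t_j)\leq3t_j$. By \eqref{eq covering}, we can therefore cover $U$ by a list of at most $N_j=\Delta^{3t_j}$ balls of radius $\rho-t_j$. For $x\in U$, take the first ball in this list which contains $x$, and let $F_j(x)$ be the concentric ball of radius $\rho$. Then $F_j$ takes at most $N_j$ values, each on a Borel set, and
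\begin{equation}\label{eq neighborhood}
B_{t_j}(x)\subseteq F_j(x)\qquad\forall\ x\in U.
\end{equation}
We discard the points which lie in too many candidates. Set
\[
G=\Big\{y\in X:\ \sum_{j=1}^n\mu\big(\{x\in U:y\in F_j(x)\}\big)\leq2n\eps\Big\}.
\]
By Step 1 and Fubini's theorem, the sum has mean at most $n\eps$. Markov's inequality gives $\mu(G)\geq1/2$.

{\bf Step 3. Splitting all cells.} We choose $x_1,\dots,x_n\in U$ inductively such that the balls $F_1(x_1),\dots,F_j(x_j)$ divide $G$ into $2^j$ cells, each of measure at least $2e^{-s_{j+1}}$. For $j=0$, this holds since $\mu(G)\geq1/2\geq2e^{-3n}$.

Assume that $x_1,\dots,x_{j-1}$ have been chosen, and let $A$ be one of the $2^{j-1}$ cells. Consider
\begin{align*}
E_A^+&=\big\{x\in U:\mu(A\cap F_j(x))>\mu(A)/2\big\},\\
E_A^-&=\big\{x\in U:\mu(A\cap F_j(x))<\mu(A)/(2N_j)\big\}.
\end{align*}
Since $A\subseteq G$, we have $\int_U\mu(A\cap F_j(x))\,d\mu(x)\leq2n\eps\,\mu(A)$, and thus $\mu(E_A^+)\leq4n\eps$. Since $F_j$ takes at most $N_j$ values, the set
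\[
A'=A\setminus\bigcup_{x\in E_A^-}F_j(x)
\]
has measure at least $\mu(A)/2\geq e^{-s_j}$. By \eqref{eq neighborhood}, $d(A',E_A^-)\geq t_j=\omega(s_j)$. Therefore $\mu(E_A^-)<e^{-s_j}\leq\eps$.

The union of the sets $E_A^\pm$ over all cells has measure at most $2^{n-1}(4n+1)e^{-3n}<1/2$. Hence some $x_j\in U$ lies in none of them. For every cell $A$, both $A\cap F_j(x_j)$ and $A\setminus F_j(x_j)$ then have measure at least
\[
\frac{\mu(A)}{2N_j}\geq e^{-s_j}\Delta^{-3t_j}=\Delta^{t_j}e^{-s_{j+1}}\geq2e^{-s_{j+1}}.
\]

{\bf Step 4. Shattering the centers.} Write $F_j(x_j)=B_\rho(z_j)$. For every $I\subseteq\{1,\dots,n\}$, Step 3 provides a point $y_I$ such that $d(y_I,z_j)\leq\rho$ if and only if $j\in I$. Thus $z_1,\dots,z_n$ are distinct and shattered by the balls $B_\rho(y_I)$. This contradicts $v(X)<n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theorem spectral}]
We may assume that $n=v(X)+1$ is finite. Let $\mu$ be the normalized counting measure or volume, and choose $\Delta=\Delta(m)$ in the manifold case. We recall the concentration argument of \cite{GM83, AM85}.

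For a non-empty set $A$, write $A_t=\{x:d(x,A)\leq t\}$, and set $L=\sqrt{2e\Delta/\lambda}$. The function $f=\min\{1,d(\cdot,A)/L\}$ has normalized Dirichlet energy at most $\Delta\,\mu(A_L)/L^2$. If $\mu(A_L)\leq1/2$, then its variance is at least $\mu(A)/2$, and the Poincar\'e inequality gives $\mu(A_L)\geq e\,\mu(A)$. By iteration, $\mu(A)\geq e^{-s}$ implies $\mu(A_{\lceil s\rceil L})>1/2$. Two sets of measure at least $e^{-s}$ are therefore at distance at most $2\lceil s\rceil L\leq4Ls$, so $\omega(s)=\lceil5Ls\rceil\leq6Ls$ is a concentration profile.

In Lemma \ref{lemma radius}, we obtain $s_{j+1}\leq25L\log(\Delta)\,s_j$ and hence $R(\mu)\leq3n\,(25L\log\Delta)^n$. Half of $X$ lies in a ball of radius $R(\mu)$. The degree bound or Bishop's inequality now gives $\log|X|\leq C'R(\mu)$, which proves the claim.
\end{proof}

\section{Partitions of Unity and Embeddings}

Throughout this appendix, $X$ is $\Delta$-bounded, $n=v(X)+1<\infty$ and $\eta=2^{-n}$. We fix a maximal set $\mathcal N\subseteq X$ whose points have mutual distances at least $3$. Every point of $X$ is at distance less than $3$ from $\mathcal N$. A unit ball contains at most one point of $\mathcal N$, so \eqref{eq covering} implies
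\begin{equation}\label{eq net}
|\mathcal N\cap B_k(x)|\leq\Delta^{k-1}\qquad\forall\ x\in X,\ k\in\N.
\end{equation}
An {\em edge} is an unordered pair $xy$ of distinct points of $\mathcal N$ with $d(x,y)\leq8$. We use the constants
\[
b=89\log\Delta,\qquad \Theta=2\log(\Delta)\,(3nb^n+9),\qquad \delta(\ell)=\big(8\Theta^2/\eta+160\big)\,\ell^{-\eta}.
\]

\subsection{Localization of quadratic forms}

Let $V\subseteq\mathcal N$ be finite and non-empty, and let $E$ be the set of edges in $V$. Consider weights $w:E\to[0,\infty)$, $q:V\to\R$ and $\kappa:V\to(0,\infty)$ such that $\kappa(x)\geq\sum_{y:\,xy\in E}w_{xy}$. For $f:V\to\R$, set
\begin{equation}\label{eq form}
\En(f)=\sum_{xy\in E}w_{xy}\big(f(x)-f(y)\big)^2+\sum_{x\in V}q(x)f(x)^2,\qquad \|f\|_\kappa^2=\sum_{x\in V}\kappa(x)f(x)^2.
\end{equation}
The associated symmetric bilinear form is also denoted by $\En$. The condition on $\kappa$ ensures that
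\begin{equation}\label{eq cross terms}
\sum_{xy\in E}w_{xy}\,|f(x)f(y)|\leq\tfrac12\|f\|_\kappa^2.
\end{equation}

\begin{proposition}\label{proposition localization}
Let $\lambda=\min\{\En(f):\|f\|_\kappa=1\}$ and $\ell\geq2\Theta$. There is a function $h\neq0$ on $V$ which is supported in a ball of $X$ of radius $2\ell$ and satisfies $\En(h)\leq(\lambda+\delta(\ell))\,\|h\|_\kappa^2$.
\end{proposition}

\begin{proof}
After replacing $q$ by $q-\lambda\kappa$, we may assume that $\lambda=0$. In particular, $\En\geq0$.

{\bf Step 1. The penalized problem.} If $\|f\|_\kappa=1$, then $\mu_f=\kappa f^2$ is a probability measure on $V$. Let $H(f)=-\sum_x\mu_f(x)\log\mu_f(x)\geq0$ be its entropy, and define
\[
P(H)=-\frac{4\Theta^2}{\eta}\,(\ell+H)^{-\eta}.
\]
Let $f$ minimize the continuous function $\En(f)+P(H(f))$ on the unit sphere. We may take $f\geq0$, since $\En(|f|)\leq\En(f)$. Comparison with a unit vector of zero energy shows that
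\begin{equation}\label{eq small energy}
\En(f)\leq\frac{4\Theta^2}\eta\,\ell^{-\eta}.
\end{equation}
From now on, we write
\[
\mu=\mu_f,\qquad H=H(f),\qquad\beta=P'(H)=4\Theta^2(\ell+H)^{-1-\eta},\qquad D=\max\{1,1/\beta\}.
\]
The concave function $P$ lies below its tangent line at $H$. Hence $f$ also minimizes $\En(\cdot)+\beta H(\cdot)$ on the unit sphere.

{\bf Step 2. A logarithmic Sobolev inequality.} Let $g:V\to(0,\infty)$ satisfy $\E_\mu[g^2]=1$. The normalization of $(1+\tau g^2)f$ has derivative $(g^2-1)f$ at $\tau=0$, and it has the same support as $f$ for small $|\tau|$. The first order condition along this curve reads
\begin{equation}\label{eq first order}
\En(f,g^2f)-\beta\,\E_\mu[g^2\log\mu]=\En(f)+\beta H.
\end{equation}
Write $\Ent_\mu(u)=\E_\mu[u\log u]-\E_\mu[u]\log\E_\mu[u]$. Direct expansion gives
\begin{align*}
\En(gf)&=\En(f,g^2f)+\sum_{xy\in E}w_{xy}f(x)f(y)\big(g(x)-g(y)\big)^2,\\
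H(gf)&=-\E_\mu[g^2\log\mu]-\Ent_\mu(g^2).
\end{align*}
We insert these identities into $\En(gf)+\beta H(gf)\geq\En(f)+\beta H$ and use \eqref{eq first order} to obtain
\begin{equation}\label{eq lsi}
\Ent_\mu(g^2)\leq D\sum_{xy\in E}w_{xy}f(x)f(y)\big(g(x)-g(y)\big)^2.
\end{equation}
By homogeneity, \eqref{eq lsi} holds for every positive $g$.

{\bf Step 3. Concentration.} We follow Herbst's argument \cite[Chapter 5]{Led01}. Let $F:X\to\R$ be $1$-Lipschitz, $0<\theta\leq1/8$ and $g=e^{\theta F/2}$. On an edge, $|F(x)-F(y)|\leq8$. Since $\sinh^2u\leq2u^2$ for $|u|\leq1/4$,
\[
\big(g(x)-g(y)\big)^2=4g(x)g(y)\sinh^2\Big(\frac{\theta(F(x)-F(y))}4\Big)\leq32\,\theta^2g(x)g(y).
\]
By \eqref{eq lsi}, and \eqref{eq cross terms} applied to $gf$, we have $\Ent_\mu(e^{\theta F})\leq16D\theta^2\,\E_\mu[e^{\theta F}]$. Equivalently, the derivative of $\theta^{-1}\log\E_\mu[e^{\theta F}]$ is at most $16D$. This function tends to $\E_\mu[F]$ as $\theta\to0$. Integrating, and applying the same argument to $-F$, we find that
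\begin{equation}\label{eq subgaussian}
\log\E_\mu\big[e^{\theta(F-\E_\mu[F])}\big]\leq16D\theta^2\qquad\forall\ |\theta|\leq1/8.
\end{equation}
Suppose that $\mu(A),\mu(A')\geq e^{-s}$. Take $F=d(\cdot,A)$ and add the inequalities \eqref{eq subgaussian} for $\theta>0$ and $-\theta$. This yields $\theta\,d(A,A')-2s\leq32D\theta^2$. The choice $\theta=\frac18\min\{1,\sqrt{s/D}\}$ gives
\[
d(A,A')\leq20\max\{s,\sqrt{Ds}\}.
\]
Thus $\omega(s)=\lceil21\max\{s,\sqrt{Ds}\}\rceil$ is a concentration profile of $\mu$, viewed as a measure on $X$.

{\bf Step 4. Radius and entropy.} For this profile, the sequence in Lemma \ref{lemma radius} satisfies $s_{j+1}\leq b\max\{s_j,\sqrt{Ds_j}\}$. Since $D\geq1$, induction shows that $s_{j+1}\leq3nb^jD^{1-2^{-j}}$. Hence
\[
R:=R(\mu)\leq3nb^nD^{1-\eta}.
\]
Choose $o\in X$ with $\mu(B_R(o))\geq1/2$, and let $F=d(o,\cdot)$. With $\theta=-1/(8\sqrt D)$ in \eqref{eq subgaussian}, we obtain
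\[
\frac{\E_\mu[F]-R}{8\sqrt D}\leq\frac14+\log2<1.
\]
By \eqref{eq net}, $\sum_{x\in V}\Delta^{-2(F(x)+1)}\leq\sum_{k\geq1}\Delta^{k-1-2k}\leq1$. Gibbs' inequality therefore implies
\[
H\leq2\log(\Delta)\,\big(\E_\mu[F]+1\big)\leq2\log(\Delta)\,\big(R+9\sqrt D\big).
\]
As $\eta\leq1/2$, we conclude that $\max\{H,R\}\leq\Theta D^{1-\eta}$. On the other hand, $(1+\eta)(1-\eta)\leq1$ and $(4\Theta^2)^{1-\eta}\geq2\Theta$, so the definition of $D$ gives
\[
D^{1-\eta}\leq\max\Big\{1,\frac{\ell+H}{2\Theta}\Big\}=\frac{\ell+H}{2\Theta}.
\]
Thus $\max\{H,R\}\leq(\ell+H)/2$. It follows first that $H\leq\ell$, and then that $R\leq\ell$.

{\bf Step 5. Truncation.} Let $\vartheta=\frac\pi2\min\{1,(F-\ell)_+/\ell\}$ and $h=f\cos\vartheta$. Then $h$ is supported in $B_{2\ell}(o)$, and $\|h\|_\kappa^2\geq\mu(B_\ell(o))\geq1/2$. On an edge, $|\vartheta(x)-\vartheta(y)|\leq4\pi/\ell$. Expanding the squares and using \eqref{eq cross terms}, we get
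\begin{align*}
\En(f\cos\vartheta)+\En(f\sin\vartheta)&=\En(f)+\sum_{xy\in E}w_{xy}f(x)f(y)\big(2-2\cos(\vartheta(x)-\vartheta(y))\big)\\
&\leq\En(f)+8\pi^2/\ell^2.
\end{align*}
Since $\En(f\sin\vartheta)\geq0$, the bound \eqref{eq small energy} gives $\En(h)\leq\delta(\ell)/2\leq\delta(\ell)\|h\|_\kappa^2$.
\end{proof}

\subsection{From localization to partitions of unity}

\begin{proof}[Proof of Theorem \ref{theorem main}]
Let $\ell=r/3$ and $\delta=\delta(\ell)$. Both $6\Theta$ and $8\Theta^2/\eta+160$ are at most $C_0^n$ for a constant $C_0=C_0(\Delta)$. In particular, $\ell\geq2\Theta$ if $C\geq C_0$.

{\bf Step 1. Duality.} Let $V\subseteq\mathcal N$ be finite and non-empty, with edge set $E$. Call a function on $V$ {\em local} if it is supported in a ball of radius $2\ell$. We claim that there are finitely many local functions $h_i$ such that
\begin{equation}\label{eq finite partition}
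\sum_ih_i(x)^2=1\quad\forall\ x\in V,\qquad\sum_i\big(h_i(x)-h_i(y)\big)^2\leq2\delta\quad\forall\ xy\in E.
\end{equation}
Let $\mathcal C\subseteq\R^V\times\R^E$ be the convex cone generated by the coordinate vectors of $\R^E$ and the vectors
\[
\Big(\big(h(x)^2\big)_{x\in V},\ \big((h(x)-h(y))^2\big)_{xy\in E}\Big),\qquad h\text{ local},\quad\sum_xh(x)^2=1.
\]
The generators form a compact subset of the non-negative orthant which does not contain $0$, so $\mathcal C$ is closed. The claim states that $(\mathbf 1,2\delta\mathbf 1)\in\mathcal C$.

If this fails, some linear functional $(q,w)$ is non-negative on $\mathcal C$ and negative at $(\mathbf 1,2\delta\mathbf 1)$. Then $w\geq0$, the form \eqref{eq form} is non-negative on all local functions, and
\[
\sum_{x\in V}q(x)+2\delta\sum_{xy\in E}w_{xy}<0.
\]
Set $\kappa(x)=\tau+\sum_yw_{xy}$ with $\tau>0$ so small that $\En(1)+\delta\|1\|_\kappa^2<0$. Then $\lambda+\delta<0$, and Proposition \ref{proposition localization} yields a local function of negative energy. This contradiction proves \eqref{eq finite partition}.

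{\bf Step 2. Passing to the whole net.} For each $i$, choose $a(i)\in\mathcal N$ such that $h_i$ is supported in $B_{2\ell+3}(a(i))$. For $a\in\mathcal N$, set $\psi_a=(\sum_{i:\,a(i)=a}h_i^2)^{1/2}$. By the reverse triangle inequality, the functions $\psi_a$ also satisfy \eqref{eq finite partition}.

Now exhaust $\mathcal N$ by finite sets $V$ and pass to a pointwise convergent subsequence. At any given point, only a fixed finite set of indices $a$ contributes, by \eqref{eq net}. In the limit, we obtain unit vectors $\psi(p)=(\psi_a(p))_a\in\ell^2(\mathcal N)$ with non-negative entries such that
\[
\psi_a(p)=0\ \text{ if }d(a,p)>2\ell+3,\qquad\|\psi(p)-\psi(p')\|\leq\sqrt{2\delta}\ \text{ if }d(p,p')\leq8.
\]

{\bf Step 3. Extension to $X$.} For $x\in X$ and $p\in\mathcal N$, define
\[
\chi_p(x)=\frac{(4-d(x,p))_+}{\sum_{p'\in\mathcal N}(4-d(x,p'))_+},\qquad\Psi(x)=\sum_p\chi_p(x)\psi(p),\qquad\Phi(x)=\frac{\Psi(x)}{\|\Psi(x)\|}.
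\]
The denominator of $\chi_p$ is at least $1$. At most $\Delta^3$ of the numbers $\chi_p(x)$ are non-zero and the vectors $\psi(p)$ are non-negative, so $\|\Psi(x)\|\geq\Delta^{-3}$.

Suppose that $d(x,y)\leq1$, and choose $p_0\in\mathcal N\cap B_3(x)$. Every $p$ which contributes at $x$ or $y$ lies in $B_5(x)$, and hence within distance $8$ of $p_0$. There are at most $\Delta^4$ such points, so $\sum_p|\chi_p(x)-\chi_p(y)|\leq2\Delta^4d(x,y)$. Therefore
\[
\|\Psi(x)-\Psi(y)\|=\Big\|\sum_p\big(\chi_p(x)-\chi_p(y)\big)\big(\psi(p)-\psi(p_0)\big)\Big\|\leq2\Delta^4\sqrt{2\delta}\,d(x,y).
\]
It follows that $\|\Phi(x)-\Phi(y)\|\leq4\Delta^7\sqrt{2\delta}\,d(x,y)$. By subdividing a geodesic, this extends to all $x,y\in X$. The coordinate $\phi_a$ of $\Phi$ is supported in $B_{2\ell+7}(a)\subseteq B_r(a)$. Finally, $32\Delta^{14}\delta\leq C^nr^{-\eta}$ for a suitable $C=C(\Delta)$.
\end{proof}

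\begin{proof}[Proof of Corollary \ref{corollary embedding}]
By the Cauchy-Schwarz inequality,
\begin{equation}\label{eq l1}
\sum_a\big|\phi_a(x)^2-\phi_a(y)^2\big|\leq2\,\|\Phi(x)-\Phi(y)\|\leq2C^{n/2}r^{-\eta/2}\,d(x,y).
\end{equation}
Letting $r\to\infty$ gives property A. Let $\Phi_j$ be the map for $r=2^j$, which is defined for all $j\geq j_0$. Fix $o\in X$ and $0<\alpha<\eta/2$, and set
\[
F(x)=\bigoplus_{j\geq j_0}2^{j\alpha}\big(\Phi_j(x)-\Phi_j(o)\big).
\]
This map is Lipschitz since $\sum_j2^{j(2\alpha-\eta)}<\infty$. If $2^{j+1}<d(x,y)\leq2^{j+2}$ with $j\geq j_0$, then $\Phi_j(x)$ and $\Phi_j(y)$ are orthogonal unit vectors. Hence $\|F(x)-F(y)\|\geq2^{j\alpha}\geq(d(x,y)/4)^\alpha$.
\end{proof}

\section{VC-dimension: Examples}

\subsection{The construction}

The matrices
\[
\sigma_1=\begin{pmatrix}1&2\\0&1\end{pmatrix},\qquad\sigma_2=\begin{pmatrix}1&0\\2&1\end{pmatrix}
\]
freely generate a subgroup $\Gamma$ of finite index in $SL_2(\Z)$. We write $|\gamma|$ for the word length in $\Gamma$. The group $\Gamma$ maps onto $G_i=SL_2(\Z/3^i\Z)$, which has $24\cdot27^{i-1}$ elements for $i\geq1$. By Selberg's theorem, the Cayley graphs of the groups $G_i$ with respect to $\sigma_1^{\pm1},\sigma_2^{\pm1}$ have a uniform spectral gap \cite[Section 4.4]{Lub94}. The entries of $\gamma$ are at most $3^{|\gamma|}$ in absolute value. As in \cite{Mar82}, it follows that
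\begin{equation}\label{eq girth}
\gamma\neq1\ \text{ and }\ \gamma\equiv1\bmod3^i\qquad\Longrightarrow\qquad|\gamma|\geq i.
\end{equation}

Let $N=L^k$ and $K=8L$. Let $T$ be the rooted tree with levels $G_0=\{1\},G_1,\dots,G_N$, in which the parent of $x\in G_{i+1}$ is its reduction in $G_i$. We denote its metric by $d_T$. The group $\Gamma$ acts on $T$ by right multiplication and preserves $d_T$.

The graph $X_{k,L}$ is obtained from $T$ by adding a new path of length $K$ from $x$ to $x\sigma$ for every $x\in T\setminus G_0$ and $\sigma\in\{\sigma_1,\sigma_2\}$. The graph $Y_k$ is obtained from the {\em blocks} $X_{k,2},X_{k,3},\dots$ by joining consecutive roots with an edge. All degrees are at most $27+1+4=32$, the blocks are isometric subgraphs, and $\log|X_{k,L}|\geq\log|G_N|\geq L^k$.

\subsection{Counting patterns}

Let $d^*:Z\times Z\to[0,\infty]$ be a function on some set $Z$. Given $y_1,\dots,y_p\in Z$ with $p\geq2$ and real offsets $c_1,\dots,c_p$, a {\em pattern} of $d^*$ is a set of the form
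\[
\{i:d^*(x,y_i)+c_i\leq r\},\qquad x\in Z,\ r\in\R.
\]
We use the standard fact that $p$ affine functions of $e$ real variables have $O_e(p^e)$ sign patterns, together with the following observation.

\begin{lemma}\label{lemma tree}
Given $p$ vertices $y_i$ of a tree, its vertex set can be divided into at most $2p$ classes such that, on each class, all distances to the vertices $y_i$ are affine functions of two real parameters. In particular, a tree metric has $O(p^4)$ patterns.
\end{lemma}

\begin{proof}
The subtree spanned by the $y_i$ is a union of at most $2p$ paths whose interiors contain no $y_i$ and no branch vertex of the subtree. Classify a vertex by a path containing its nearest point in the subtree. The parameters are the distance to this nearest point and its position along the path. On each class, a pattern is determined by the signs of $p$ affine functions of these two parameters and $r$.
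\end{proof}

\begin{proof}[Proof of Theorem \ref{theorem examples}]
All implicit constants in this proof are absolute.

{\bf Step 1. Distances in a block.} Since $\Gamma$ preserves $d_T$, all moves along added paths can be performed before all moves in the tree. Thus
\begin{equation}\label{eq warped}
d(x,y)=\min_{\gamma\in\Gamma}\big(K|\gamma|+d_T(x\gamma,y)\big)\qquad\forall\ x,y\in T.
\end{equation}
Write $x\equiv_ly$ if $x$ and $y$ have level at least $l$ and the same reduction in $G_l$. For $0\leq j<k$, set $l_j=L^j+1$ and
\[
d_j(x,y)=K|\gamma|+d_T(x\gamma,y)\qquad\text{if }x\gamma\equiv_{l_j}y\text{ for some }\gamma\text{ with }|\gamma|<l_j/4.
\]
Such a $\gamma$ is unique by \eqref{eq girth}. If there is none, we set $d_j(x,y)=\infty$. We claim that
\begin{equation}\label{eq minimum}
d=\min\{d_T,d_0,\dots,d_{k-1}\}\qquad\text{on }T\times T.
\end{equation}
The inequality $\leq$ follows from \eqref{eq warped}. For the converse, suppose that the minimum in \eqref{eq warped} is attained at $\gamma\neq1$, and let $l$ be maximal with $x\gamma\equiv_ly$. Comparison with the route through the root gives $K|\gamma|\leq2l$. In particular $l>1$, so $L^j<l\leq L^{j+1}$ for some $0\leq j<k$. Then $l\geq l_j$ and $|\gamma|\leq L^j/4<l_j/4$, which means that $d(x,y)=d_j(x,y)$.

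{\bf Step 2. Patterns of $d_j$.} Fix points $y_1,\dots,y_p\in T$, offsets, and an index $i_0$. We count the patterns of $d_j$ which contain $i_0$. For each $i$, let $\gamma_i$ be the element with $|\gamma_i|<l_j/2$ and $y_i\gamma_i\equiv_{l_j}y_{i_0}$, if it exists. It is unique by \eqref{eq girth}.

If a pattern with center $x$ contains $i_0$, then $x\gamma\equiv_{l_j}y_{i_0}$ for some $\gamma$ with $|\gamma|<l_j/4$. If also $x\gamma'\equiv_{l_j}y_i$ with $|\gamma'|<l_j/4$, then $\gamma_i=(\gamma')^{-1}\gamma$. Conversely, $x\gamma\gamma_i^{-1}\equiv_{l_j}y_i$ whenever $\gamma_i$ exists. Hence $i$ belongs to the pattern if and only if $\gamma_i$ exists and
\[
|\gamma\gamma_i^{-1}|<l_j/4,\qquad K|\gamma\gamma_i^{-1}|+d_T(x\gamma,y_i\gamma_i)+c_i\leq r.
\]
Here $|\gamma\gamma_i^{-1}|$ is the distance from $\gamma$ to the fixed vertex $\gamma_i$ in a Cayley tree of $\Gamma$. We apply Lemma \ref{lemma tree} to $\gamma$ in this tree and to $x\gamma$ in $T$. On each of at most $4p^2$ pairs of classes, the pattern is determined by the signs of $2p$ affine functions of five variables. Summing over $i_0$ and adding the empty pattern, we see that $d_j$ has $O(p^8)$ patterns. By \eqref{eq minimum}, the restriction of $d$ to $T$ has $p^{O(k)}$ patterns.

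{\bf Step 3. The VC-dimension of $Y_k$.} Let $S\subseteq Y_k$ have $p\geq2$ elements. Every vertex has two {\em exits} in the tree of its block: the ends of the added path in whose interior it lies, or twice the vertex itself. A shortest path between two vertices of a block either stays inside one added path or passes through an exit of each vertex.

The trace of $B_r(x)$ on the part of $S$ in the block of $x$ is thus determined by three pieces of data. The first is this part of $S$, with at most $p+1$ choices. The second is a pair of patterns of $d$ on the exits of its points, one for each exit of $x$, with the distances to the exits as offsets. The third is an interval of points of $S$ on an added path, with at most $p^2+1$ choices. The trace on the other blocks is determined by a pattern of the ray formed by the roots, with the distances to the roots as offsets.

Altogether, $\B$ has $p^{O(k)}$ traces on $S$. If $S$ is shattered, then $2^p\leq p^{O(k)}$, so $p=O(k\log k)$.

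{\bf Step 4. The spectral gap.} Let $f:X_{k,L}\to\R$, and let $\mathcal D$ be the sum of its squared differences over all edges. Let $\mathcal D_i$ be the contribution of the edges between $G_i$ and $G_{i+1}$, and let $f_i$ be the mean of $f$ on $G_i$. The spectral gap of the Cayley graphs and the Cauchy-Schwarz inequality along the added paths give
\[
\sum_{i=0}^N\sum_{x\in G_i}(f(x)-f_i)^2=O(K\mathcal D).
\]
By Jensen's inequality, $(f_{i+1}-f_i)^2\leq\mathcal D_i/|G_{i+1}|$. Hence
\[
|G_i|^{1/2}\,|f_i-f_N|\leq\sum_{j=i}^{N-1}24^{-(j+1-i)/2}\,\mathcal D_j^{1/2},
\]
and Young's convolution inequality yields $\sum_i|G_i|(f_i-f_N)^2\leq\mathcal D$. Therefore $\sum_{x\in T}(f(x)-f_N)^2=O(K\mathcal D)$.

If $z$ lies on an added path which starts at $x$ and contributes $\mathcal D'$ to $\mathcal D$, then $(f(z)-f_N)^2\leq2(f(x)-f_N)^2+2K\mathcal D'$. Summing over all vertices gives $\sum_z(f(z)-f_N)^2=O(K^2\mathcal D)$. Thus $\lambda_1\geq c/L^2$.

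{\bf Step 5. Compression.} Let $F:Y_k\to\ell^2$ be $1$-Lipschitz. By Step 4, applied to each coordinate, the average of $\|F(x)-F(y)\|^2$ over all pairs in $X_{k,L}$ is $O(L^2)$. Since the degree is bounded, at least half of these pairs satisfy $d(x,y)\geq c'\log|X_{k,L}|\geq c'L^k$. Hence some pair has $d(x,y)\geq c'L^k$ and $\|F(x)-F(y)\|=O(L)$. Letting $L\to\infty$ shows that the compression is at most $1/k$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{proposition degree}]
For $N\geq10$, form a block by joining every vertex of the Cayley graph of $G_N$ to a new root through a path of length $\lfloor N/10\rfloor$. Join the roots of consecutive blocks by an edge. Let $Z$ consist of $G_N$ and its root, and let $h$ denote the distance to the root. On $Z\times Z$, we have
\[
d(x,y)=\min\{d^*(x,y),\ h(x)+h(y)\},
\]
where $d^*$ is the word distance for pairs in $G_N$ at word distance less than $N/4$, and $d^*=\infty$ otherwise. The second term has at most $p+1$ patterns. The first has $p^{O(1)}$ patterns by Step 2 of the previous proof, with $l_j$ replaced by $N$, $K=1$ and the term $d_T$ omitted. Step 3, with exits in $Z$, now shows that $\vcdim(\B)<\infty$.

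Since the Cayley graphs are expanders, a $1$-Lipschitz map into $\ell^2$ has uniformly bounded mean square distance on $G_N$. Half of the pairs in $G_N$ are at distance $\Omega(N)$, so there is no coarse embedding.
\end{proof}

\section{Hyperbolic Manifolds and Separators}

\begin{proof}[Proof of Theorem \ref{theorem hyperbolic}]
{\bf First claim.} Let $C$ be the constant of Theorem \ref{theorem main} for $\Delta=\Delta(m)$, and let $n=v(M)+1$. We may assume that $n<\infty$ and $r\geq C^n$, since the claim is immediate otherwise. The functions $\phi_a$ are Lipschitz and satisfy $\sum_a|\nabla\phi_a|^2\leq mC^nr^{-\eta}$ almost everywhere.

Let $I$ be the set of indices $a$ such that $\phi_a(x)\neq0$ at some point $x$ of injectivity radius greater than $2r$. For $a\in I$, the support of $\phi_a$ lies in $B_{2r}(x)$, so $\phi_a$ can be identified with a compactly supported function on $\HH^m$. McKean's inequality \cite{McK70} states that $\int|\nabla\phi|^2\geq\frac{(m-1)^2}4\int\phi^2$ for such functions. Therefore
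\[
\frac{\vol(M)}2\leq\sum_{a\in I}\int_M\phi_a^2\leq\frac4{(m-1)^2}\int_M\sum_a|\nabla\phi_a|^2\leq8\,C^nr^{-\eta}\vol(M).
\]
Thus $2^{-n}\log r\leq\log16+n\log C$, which proves the inequality. The fundamental group of a closed hyperbolic manifold is residually finite, so there are finite covers of arbitrarily large injectivity radius.

{\bf Second claim.} For every $m\geq2$, there is a closed hyperbolic $m$-manifold whose fundamental group maps onto a non-abelian free group \cite{Lub96}. After passing to a finite cover, it maps onto any prescribed finitely generated group $G$. Choose $G$ such that one of its Cayley graphs contains an expander family isometrically \cite{Osa20}. Then $G$ does not embed coarsely into Hilbert space. The regular cover $M$ with deck group $G$ is complete, has positive injectivity radius and is quasi-isometric to $G$. By Corollary \ref{corollary embedding}, $v(M)=\infty$.
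\end{proof}

\begin{proof}[Proof of Corollary \ref{corollary clustering}]
We use the rounding procedure of \cite{KT02}. Only finitely many of the functions $\phi_a$ are non-zero on $S$. Draw independent pairs $(a_i,u_i)$, $i\in\N$, uniformly from the product of this finite index set and $[0,1]$. Assign $x\in S$ to the cluster $a_i$ for the first $i$ such that $u_i<\phi_{a_i}(x)^2$. Each cluster lies in a ball of radius $r$. Two points $x,y$ can only be separated if the first pair accepted by either of them is not accepted by both. This has probability
\[
\frac{\sum_a|\phi_a(x)^2-\phi_a(y)^2|}{\sum_a\max\{\phi_a(x)^2,\phi_a(y)^2\}}.
\]
The denominator is at least $1$, so the first claim follows from \eqref{eq l1}.

For the second claim, we may assume that $N$ is large in terms of $\Delta$ and $v$. Let $S$ be the vertex set of the subgraph and $r=\lfloor\log N/(2\log\Delta)\rfloor$. A ball of radius $r$ has at most $\Delta^{r+1}\leq\Delta\sqrt N\leq N/2$ vertices. The expected number of edges between different clusters is $O_{\Delta,v}(Nr^{-\eta/2})$, so some partition attains this bound.
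\end{proof}

\end{document}
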